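# Jacobian-Free Tracking of Curvature-Constrained Vector Fields: A Separation Principle in the Plane and Its Failure in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector field (VF) that respects a robot's turning limit is useful only if the robot can get onto its integral curves within that limit. Existing guarantees come from designing one field and one controller together. We show that in the plane the two designs can be separated. Consider all continuous unit VFs whose curvature has a given modulus of continuity and a given bound below the robot's limit, and whose singular points are isolated and never reached by integral curves. First, one continuous, saturation-free law, which reads only the heading error and the field's curvature, aligns the robot exactly with every such field. It does so from every heading except the opposite one, with a distance bound arbitrarily close to one lap of the minimum turning circle. Second, we find the order of feedback that each modulus requires. For $\gamma$-Hölder curvature, $0<\gamma<1$, the power-law version with exponent $\alpha>0$ can be tuned to work for the whole class exactly when $\alpha\le 2\gamma/(1+\gamma)$. Third, separation fails in three dimensions. For every continuous isotropic Jacobian-free law that steers toward the field, there is a smooth, globally path-convergent field of arbitrarily small Hölder curvature under which an open set of robots stays far from the path forever. Finally, for nonsingular fields in higher dimensions, a bound on the curl restores local tracking, and a sufficiently small bound restores almost-global tracking.

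## I. Introduction

Ground vehicles and fixed-wing aircraft are often guided by a vector field that prescribes a heading at each position. Such robots cannot move sideways, and the curvature of their trajectories cannot exceed some limit $\bar\kappa$. The designer must therefore find a field whose integral curves accomplish the task within this limit, and a control law that brings the robot onto those curves.

Classical tracking laws add heading feedback to the derivative of the field direction along the robot's motion [3]–[5]. This derivative involves the Jacobian of the field. A curvature bound controls only the derivative along the field, so a misaligned robot can receive an arbitrarily large command from a feasible field. Fields of bounded curvature are constructed in [6], [7], but their feasibility concerns a robot that is already aligned. The multi-robot scheme [8] uses a clipped proportional law and leaves a finer controller to future work.

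This difficulty led Qiao et al. [2] and Xiao et al. [1] to argue that the field and the law must be *co-designed*. Both construct rotationally symmetric fields that converge to a circle. The field in [1] converges in finite time and has $\gamma$-Hölder curvature. It is tracked without its Jacobian, by curvature feedforward and heading feedback of exponent $\alpha<2\gamma/(1+\gamma)$. The authors of [1] ask whether these two signals suffice for reliable tracking, and they answer the question for their field. To our knowledge, it has not been answered for general fields.

There are two challenges. The first is that the heading error is driven by the transverse derivative of the field, which may be unbounded or may not exist. The second is to exclude trapped motions with large error. In [1], symmetry reduces the closed loop to a two-dimensional phase portrait. A general field allows no such reduction.

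The contributions of this article are as follows.

First, we prove a separation principle in the plane (Theorem 1). One law is tuned to a curvature bound $\kappa_0<\bar\kappa$ and a modulus of continuity of the curvature. It then tracks, within a fixed distance and from every heading but the opposite one, every field with these data whose singular points are isolated and not reached by integral curves. No symmetry or differentiability of the field is assumed.

Second, we show that the order of feedback in this theorem is necessary for stability, for every modulus (Theorem 2). In particular, the exponent found in [1] for one field is the exact threshold for the whole Hölder class, and its endpoint is admissible.

Third, we show that the principle is false in space. No bounded controller makes alignment stable uniformly over fields of zero curvature (Proposition 1). Moreover, every continuous isotropic Jacobian-free law that steers toward the field can be trapped permanently, far from the desired path (Theorem 3).

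Finally, we identify the missing quantity, the twist $\chi\cdot\operatorname{curl}\chi$. For nonsingular fields of bounded curl, the same law works locally in every dimension $n\ge3$. It works almost globally if the curl is small enough (Theorem 4).

Several ingredients have precedents. Curvature feedforward with fractional-power feedback is due to [1], and boundary layers are standard in sliding-mode guidance [3]. Lemma 2 adapts the noncrossing argument for characteristics of continuous solutions of balance laws [9], [10]. Lemma 3 applies Mather's corner-cutting argument [11] to Mañé's Lagrangian [12]; related regularity results appear in [13], [14].

Section II formulates the problem. Section III treats the plane, Section IV treats higher dimensions, and Section V concludes. The longer proofs are in the appendices.

*Notations:* For a unit vector $h$, let $P_hv=v-(h\cdot v)h$. The angle between two vectors is $\angle(\cdot,\cdot)\in[0,\pi]$. We write $\mathbf d(\theta)=(\cos\theta,\sin\theta)$, with a zero appended in $\mathbb R^3$. Cylindrical coordinates are $(\rho,\varphi,z)$, with frame $\mathbf e_\rho,\mathbf e_\varphi,\mathbf e_z$.

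*Basic concepts:* A *modulus* is a continuous nondecreasing function $\mu:[0,\infty)\to[0,\infty)$, vanishing only at $0$, with $\mu(d)/d$ nonincreasing. It is subadditive, and $\mu(cd)\le c\mu(d)$ for $c\ge1$. A function *has modulus* $\mu$ if its values at $x$ and $y$ differ by at most $\mu(|x-y|)$. Every bounded uniformly continuous function has a modulus. Our differential equations are continuous but need not have unique solutions, and all statements apply to every solution.

## II. Problem Formulation

### A. Kinematic Model

The robot has position $\xi\in\mathbb R^n$ and unit heading $h$. With $t$ denoting distance traveled,
$$\dot\xi=h,\qquad \dot h=u,\qquad u\perp h,\quad |u|\le\bar\kappa. \tag{1}$$
In the plane, $h=\mathbf d(\theta)$ and $\dot\theta=\kappa_c$ is the commanded curvature. Any positive speed $v$, with angular velocity $\omega=v\kappa_c$, traces the same curves. The speed law can thus be chosen afterwards.

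### B. Curvature-Constrained Vector Fields

**Definition 1.** Let $\mathcal W\subset\mathbb R^n$ be a closed *singular set*. A continuous unit field $\chi$ on $\mathbb R^n\setminus\mathcal W$ belongs to $\mathcal F_n(\kappa_0,\mu)$ if the following hold.

1. There is a continuous *curvature vector* $a$, with $|a|\le\kappa_0$, such that every integral curve $c$ is $C^2$ and satisfies $\ddot c=a(c)$.
2. No integral curve reaches $\mathcal W$ after a finite forward distance.
3. The curvature has modulus $\mu$. For $n=2$ this refers to the signed curvature $\kappa_\chi$, and for $n\ge3$ to $a$.

The *heading error* is $e=\angle(h,\chi(\xi))$. In the plane, write $\chi=\mathbf d(\phi)$ and $\theta_e=\theta-\phi\in(-\pi,\pi]$, so that $e=|\theta_e|$.

### C. The Separation Problem

A law is *Jacobian-free* if it has the form $u=U(h,\chi(\xi),a(\xi))$. It is *saturation-free* if $|u|<\bar\kappa$ always.

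**Problem 1 (Separation).** Given a class of fields, find one continuous, Jacobian-free, saturation-free law with the following properties.

- **C1** *(Uniform stability):* $\sup_t e(t)\to0$ as $e(0)\to0$, uniformly over the fields and initial positions.
- **C2** *(Fixed-distance alignment):* There is $T$, independent of the field and the initial configuration, such that $e(0)\ne\pi$ implies $e(t)=0$ for all $t\ge T$.

After distance $T$ the robot moves on an integral curve. It therefore inherits any convergence property for which the field was designed, including finite-time arrival at a path.

## III. Design of the Control Law and Convergence Results in the Plane

Define the *critical gain* $\mu^\sharp$ by
$$\mu^\sharp\big(\sqrt{d\,\mu(d)}\big)=\mu(d).$$
It is a modulus, because $\mu^\sharp(s)/s=\sqrt{\mu(d)/d}$ at $s=\sqrt{d\mu(d)}$. It satisfies
$$\mu\big(s^2/\mu^\sharp(s)\big)=\mu^\sharp(s),\qquad s>0. \tag{2}$$
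If $\mu(d)=Hd^\gamma$, then $\mu^\sharp(s)=H^{1/(1+\gamma)}s^{2\gamma/(1+\gamma)}$.

Choose $K\in(\kappa_0,\bar\kappa)$ and a modulus $G$ such that
$$G\ge\mu^\sharp\ \text{ on }[0,1],\qquad I:=\int_0^2\frac{ds}{G(s)}<\infty. \tag{3}$$
The choice $G(s)=\mu^\sharp(s)+\sqrt s$ always works. In the Hölder case with $0<\gamma<1$, a multiple of $s^\alpha$ works whenever $0<\alpha\le2\gamma/(1+\gamma)$.

For a width $\delta\in(0,1]$, put $S(s)=\min\{1,G(s)/G(\delta)\}$. The control law is
$$u=(1-\sigma)P_ha+K\sigma\nu,\qquad \sigma=S(\sin e),\qquad \nu=\frac{P_h\chi}{\sin e}, \tag{4}$$
with $\sigma\nu=0$ when $\sin e=0$. It is continuous and Jacobian-free, and $|u|\le K<\bar\kappa$. In the plane it reads
$$\kappa_c=(1-\sigma)\kappa_\chi\cos\theta_e-K\sigma\operatorname{sgn}(\sin\theta_e). \tag{5}$$

The law is unchanged when $h$ is replaced by $-h$. Hence a closed-loop trajectory run backwards is again a closed-loop trajectory. This lets one estimate control the error near both $0$ and $\pi$, in any dimension.

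**Lemma 1.** Let $0<E_0\le\pi/2$, $\delta\le\sin E_0$ and $N>0$. Suppose that the closed loop (1), (4) has the following halving property.

> **(H)** If $e(0)=E\in(0,E_0]$ and $e>E/2$ on $[0,t]$, then $t<NE/S(E)$ and $e(t)<2E$.

Put $T_0=2N(E_0+G(\delta)I)$. Then every solution satisfies the following while it exists.

1. If $e(0)\le E_0$, then $e(t)\le2e(0)$, and $e(t)=0$ for $t\ge T_0$.
2. If $\pi-e(t)\le E_0$, then $\pi-e(0)\le2(\pi-e(t))$. If also $t\ge T_0$, then $e(0)=\pi$.

*Proof:* See Appendix A-1.

The next lemma replaces the differential equation for the heading error. However large the Jacobian is, the field cannot turn away from a correcting robot for long, because two of its integral curves would then cross.

**Lemma 2.** Let $\chi\in\mathcal F_2(\kappa_0,\mu)$ with $\kappa_0<K$, and let $E,\tau>0$ satisfy
$$E\le\tfrac1{50},\qquad K\tau\le\tfrac1{50},\qquad \tau\mu^\sharp(E)\le\tfrac{E}{50}.$$
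Consider a trajectory on $[0,t_1]$, $t_1\le\tau$, that avoids $\mathcal W$ and has continuous curvature $|\kappa_c|\le K$. Suppose that $\theta_e(0)=E$, $0<\theta_e\le2E$ and $g:=\kappa_\chi-\kappa_c\ge0$. Then
$$\theta_e(t_1)+\int_0^{t_1}g\,dt<2E.$$

*Proof:* See Appendix A-2.

**Theorem 1 (Planar separation principle).** Fix $0\le\kappa_0<K<\bar\kappa$, moduli $\mu,G$ satisfying (3), and $\epsilon>0$. There are $E_0,\delta_0>0$, depending only on these data, with the following property. For every $\delta\le\delta_0$ and every $\chi\in\mathcal F_2(\kappa_0,\mu)$, each maximal solution of (1), (4) satisfies:

1. If $e(0)\le E_0$, then $e(t)\le2e(0)$ while the solution exists.
2. Let $e(0)\ne\pi$ and $T=2\pi/K+\epsilon$. Either the solution reaches a nonisolated point of $\mathcal W$ within distance $T$, or it exists for all $t\ge0$ and $e(t)=0$ for $t\ge T$.

In particular, (4) solves Problem 1 for all fields in $\mathcal F_2(\kappa_0,\mu)$ whose singular points are isolated.

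*Proof:* See Appendix A-3.

**Remark 1.** On a constant field, a robot with curvature at most $K$ can need a distance arbitrarily close to $\pi/K$. The bound $T$ is therefore optimal up to a factor of about two. On the same field, a continuous Jacobian-free law gives a continuous equation for $\theta$ on the circle. If $\theta_e=0$ is asymptotically stable, this equation has a second equilibrium, so some heading must be excluded. ◀

**Corollary 1.** Consider the normalized field of [1], with exponent $\gamma\in(0,1)$ and a target circle of radius $r>2(1+\gamma)/\bar\kappa$ about the origin. For any $0<\alpha\le2\gamma/(1+\gamma)$, and suitable $K$ and $\delta$, law (5) with $\sigma=\min\{1,(|\sin\theta_e|/\delta)^\alpha\}$ brings the robot onto the circle, aligned, within finite distance whenever $\xi(0)\neq0$ and $e(0)\ne\pi$.

*Proof:* By the formula in [1, Prop. 2], the curvature is $\gamma$-Hölder and bounded by $2(1+\gamma)/r$. The origin is the only singular point, and it repels. By [1, Prop. 3], every integral curve reaches the circle within finite distance. Apply Theorem 1. ∎

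For comparison, [1, Thm. 3] requires $r\ge(3+2\gamma)/\bar\kappa$ and gives no bound on the alignment distance. We next show that the order of feedback in (3) cannot be lowered.

**Theorem 2 (Necessity of the critical gain).** Let $\kappa_0>0$ and let $\mu$ be a modulus. Suppose a continuous planar Jacobian-free law satisfies $\kappa_c-\kappa_\chi=o(\mu^\sharp(e))$ as $e\to0$, uniformly in its other arguments. Then it violates C1 on a single nonsingular field in $\mathcal F_2(\kappa_0,\mu)$ whose integral curves all converge to a line. Robots that start parallel and arbitrarily close to this line move a fixed distance away from it.

*Proof:* See Appendix A-4.

Thus, for $\kappa_0>0$ and $\gamma$-Hölder curvature with $0<\gamma<1$, the power-law version of (5) can be tuned to solve Problem 1 exactly when $0<\alpha\le2\gamma/(1+\gamma)$.

## IV. Obstructions and Convergence Results in Space

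### A. Failure of Separation

In space, nearby integral curves can have different directions without crossing. This already rules out C1.

**Proposition 1.** Let $0<E<\pi/4$ and $m\ge4\pi\bar\kappa/\sin^2E$. The field $\chi=(\cos mz,\sin mz,0)$ has zero curvature. There is a configuration with $e(0)=E$ from which every input with $|u|\le\bar\kappa$ leads to $e\ge\pi-2E$.

*Proof:* Start at the origin with $h=(\cos E,0,\sin E)$. For $t\le\sin E/(2\bar\kappa)$, we have $\dot z\ge\frac12\sin E$, and $h$ stays within angle $2E$ of $(1,0,0)$. In this interval the robot reaches $z=\pi/m$, where $\chi=(-1,0,0)$. ∎

One might still hope that the robot eventually reaches the path. The next theorem rules this out for laws with no preferred directions.

Call a law *isotropic* if $U(Qh,Q\chi,Qa)=QU(h,\chi,a)$ for all orthogonal $Q$. For a continuous isotropic law, reflection in the plane of $h$ and $\chi$ gives
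$$U(h,\chi,0)=f(e)\,\nu,\qquad 0<e<\pi, \tag{6}$$
with $f$ continuous. Rotations about $h$ give $U(h,h,0)=0$, so $f(0^+)=0$. The law *steers toward the field* if $f(e)>0$ for all small $e>0$. Law (4) is an example.

**Theorem 3 (Permanent trapping).** In $\mathbb R^3$, take any continuous isotropic Jacobian-free law that steers toward the field, with any turning limit. Let $\gamma\in(0,1)$, $\epsilon>0$ and $\mu(d)=\epsilon d^\gamma$. There is a $C^\infty$ nonsingular field $\chi\in\mathcal F_3(\epsilon,\mu)$ such that:

1. Every integral curve converges to the $z$-axis.
2. From a nonempty open set of initial configurations, every closed-loop solution stays at distance greater than $1/\epsilon$ from the $z$-axis, with $0<e(t)<\epsilon$, for all $t\ge0$.

*Proof:* See Appendix B-1.

Near the trap, the field consists of thin vertical sheets of straight lines that alternately climb and descend. A robot that lags the field by a tiny horizontal angle keeps crossing the sheets, so it sees a vertical error of fixed size. Its feedback is spent on that error. The remaining horizontal response is only linear in the lag, and the lag persists.

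### B. Convergence Under Bounded Twist

Let $J$ be the distributional Jacobian of $\chi$. We say that $\chi$ has *curl bounded by* $B>0$ if $F=J-J^\top$ is a continuous function with operator norm at most $B$. Nothing is assumed about the symmetric part of $J$.

**Lemma 3.** Let $n\ge3$, and let $\chi\in\mathcal F_n(\kappa_0,\mu)$ be nonsingular with curl bounded by $B$. Then $a=F\chi$. If $|x-y|\le d$ and $0<L\le1/B$, then
$$|\chi(x)-\chi(y)|\le\frac{16d}{L}+4L\mu(2d). \tag{7}$$

*Proof:* See Appendix B-2.

In $\mathbb R^3$ it follows that $\|F\|^2=|a|^2+(\chi\cdot\operatorname{curl}\chi)^2$. A curl bound therefore adds to the curvature bound exactly a bound on the twist, which vanishes for planar fields.

**Theorem 4 (Separation under a curl bound).** Fix $0\le\kappa_0<K<\bar\kappa$, $B>0$, and moduli $\mu,G$ satisfying (3). There are $E_0,\delta_0,T>0$, depending only on these data, such that the following hold under (4) for every $\delta\le\delta_0$, every $n\ge3$, and every nonsingular $\chi\in\mathcal F_n(\kappa_0,\mu)$ with curl bounded by $B$.

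1. If $e(0)\le E_0$, then $e(t)\le2e(0)$ for all $t\ge0$, and $e(t)=0$ for $t\ge T$.
2. If $K\ge C_0B$, where $C_0$ is an absolute constant, then $e(0)\ne\pi$ implies $e(t)=0$ for $t\ge80/K$.

*Proof:* See Appendix B-3.

The proof gives $C_0=10^8$ with no attempt at optimization, so the second statement should be read as qualitative. The controller does not need to measure the twist.

**Example 1.** Let $\chi=\psi\,\mathbf e_z-\sqrt{1-\psi^2}\,\mathbf e_\rho$, where $\psi=(1+(\rho/r)^{1+\gamma})^{-1}$ and $0<\gamma<1$. Its integral curves reach the $z$-axis within finite distance, and its Jacobian is unbounded there. Its curl $-\psi'(\rho)\mathbf e_\varphi$ is continuous and bounded by $2/r$, and its curvature is $\gamma$-Hölder. For large $r$, Theorem 4 gives exact path following from every configuration with $e(0)\ne\pi$. ◀

## V. Conclusion and Future Work

For planar fields with isolated singular points that integral curves do not reach, a curvature margin and a modulus of continuity are all that the controller designer needs to know. In space these data are insufficient. For nonsingular fields, a curl bound supplies what is missing locally, and a small curl bound does so almost globally.

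Three questions remain. 1) Theorem 3 does not cover Lipschitz curvature with a small constant, or anisotropic laws. 2) The best value of $C_0$ is unknown. 3) All results concern the exact kinematic model. Sampling and steering dynamics are not analyzed, and no experiments are reported.

## Appendix A: Proofs for Section III

The function $S$ is a modulus, with $S(s)\ge s$ on $[0,1]$. If $0<E\le E_0$ and $\delta\le\sin E_0$, then
$$E\le E_0S(E),\qquad \mu^\sharp(E)\le\max\{\mu^\sharp(E_0),G(\delta)\}\,S(E). \tag{8}$$
The first inequality holds because $S(E_0)=1$. For the second, use $S(E)=1$ when $E\ge\delta$, and $\mu^\sharp(E)\le G(E)=G(\delta)S(E)$ otherwise.

### A-1. Proof of Lemma 1

Let $e(0)\le E\le E_0$ with $E>0$. If $e$ reached $2E$, then (H), applied from the last preceding instant with $e=E$, would fail. Hence $e(t)\le2e(0)$, including when $e(0)=0$.

Now let $0<e(0)\le E_0$. Since
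$$\frac{E}{S(E)}\le E+2G(\delta)\int_{E/2}^E\frac{ds}{G(s)},$$
the distances $NE/S(E)$ for $E=2^{-j}e(0)$, $j\ge0$, sum to at most $T_0$. By (H), a solution defined on $[0,T_0]$ attains each of these error levels in that interval. The first paragraph then gives $e(t)\le2^{1-j}e(0)$ for all $t\ge T_0$ and all $j$. This proves 1).

For 2), apply 1) to the reversed solution $s\mapsto(\xi(t-s),-h(t-s))$, whose error is $\pi-e(t-s)$. ∎

### A-2. Proof of Lemma 2

Choose coordinates $(x,y)$ with $\xi(0)=0$ and $\chi(0)=(1,0)$. For a graph over the $x$-axis, the $x$-derivative of the sine of its tangent angle equals its signed curvature.

On the robot's arc, $|\theta|\le2/50$ and $|\phi|\le4/50$. Forward integral curves from points of this arc exist for all distances. Up to $x=10\tau$, the sines of their angles are at most $4/50+10K\tau\le0.28$ in absolute value. All these curves are therefore graphs, and all relevant angles have cosine at least $0.96$.

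Along the robot's arc, put
$$Z(x)=\sin\theta-\sin\phi+\int_0^xg\,dx.$$
Then $Z(0)=\sin E$ and $Z\ge0.96\,(\theta_e+\int g\,dt)$. If the lemma fails, there is a first $x_1\in(0,\tau]$ with $Z(x_1)=3E/2$.

Let $c$ be an integral curve from the origin. Let $\tilde c$ follow the robot up to $x_1$ and an integral curve afterwards. Let $Y(x)$ be the height of $\tilde c$ above $c$, and let $D(x)$ be the corresponding difference of the sines of their angles. By the mean value theorem, $Y'=m(x)D$ with $1\le m\le1.2$. Moreover,
$$D(x)=\begin{cases}\sin E-\int_0^xg\,dx+\mathcal R(x),&x<x_1,\\[2pt] \sin E-\tfrac32E+\mathcal R(x),&x>x_1,\end{cases}$$
where $\mathcal R(x)=\int_0^x(\kappa_\chi(\tilde c)-\kappa_\chi(c))\,dx$. In both cases $|D-\mathcal R|\le E$.

As long as $|\mathcal R|\le E/4$ and $x\le10\tau$, we have
$$|Y|\le1.5Ex\le15E\tau\le E^2/\mu^\sharp(E).$$
By (2), this implies $|\mathcal R|\le10\tau\mu^\sharp(E)\le E/5$. By continuity, these bounds hold on all of $[0,10\tau]$. Hence $D\le-0.3E$ for $x>x_1$, and
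$$Y(10\tau)\le1.5E\tau-2.7E\tau<0.$$

At any zero of $Y$ in $[0,x_1]$, the robot lies on $c$ and has $\theta_e>0$, so $Y'>0$ there (one-sidedly at the endpoints). Since $Y(0)=0$, it follows that $Y(x_1)>0$.

Thus $Y$ vanishes somewhere in $(x_1,10\tau)$. At that point both curves are tangent to the same vector $\chi$, so $D=0$. This contradicts $D\le-0.3E$. ∎

### A-3. Proof of Theorem 1

Put $b=(K-\kappa_0)/2$ and $N=6/b$. Choose $E_0$ and $\delta_0\le\sin E_0$ so that
$$\max\{KE_0,\ \mu^\sharp(E_0),\ G(\delta_0)\}\le\frac b{300},\qquad 4N\big(E_0+G(\delta_0)I\big)\le\epsilon.$$
In particular, $E_0\le1/600$ and $2T_0\le\epsilon$. The proof has three steps.

*1) Small errors.* Let $0<E\le E_0$ and $\tau=NE/S(E)$. By (8), the numerical hypotheses of Lemma 2 hold. After a reflection, we may assume $\theta_e(0)=E$.

For $\theta_e\in[E/2,2E]$, we have $\sigma\ge\theta_e/2$ and $\sigma\ge S(E/3)\ge S(E)/3$. So (5) gives
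$$g=\kappa_\chi(1-\cos\theta_e)+\sigma(K+\kappa_\chi\cos\theta_e)\ge2b\sigma-KE_0\theta_e\ge b\sigma\ge\frac{2E}\tau.$$
Lemma 2 now yields $\theta_e(t)+2Et/\tau<2E$ as long as $t\le\tau$ and $\theta_e$ has stayed in $[E/2,2E]$. Neither $\theta_e=2E$ nor $t=\tau$ can therefore occur before $\theta_e=E/2$. This is (H), and Lemma 1 gives statement 1).

*2) Large errors.* Let $e(0)\ne\pi$, and suppose the solution exists on $[0,T]$. By Lemma 1, $e<\pi-E_0$ for $t\ge T_0$.

Suppose that $e>E_0$ throughout $[T_0,T_0+2\pi/K]$. Then $\sigma=1$ and $\sin\theta_e$ has constant sign, so the robot traverses a full circle of radius $1/K$, with some center $o$. The inward normal of this circle is $\nu$, and $\chi\cdot\nu=\sin e>0$ at each of its points. An integral curve $c$ starting on the circle therefore stays in the closed disc forever. This is impossible, because
$$\frac{d^2}{dt^2}\frac{|c-o|^2}2=1+(c-o)\cdot a(c)\ge1-\frac{\kappa_0}K>0. \tag{9}$$

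Hence $e\le E_0$ at some $t\le T_0+2\pi/K$, and $e=0$ from $2T_0+2\pi/K\le T$ onwards. The solution is then an integral curve and never reaches $\mathcal W$.

*3) Isolated singular points.* A solution can end only by reaching $\mathcal W$. It remains to exclude arrival at an isolated singular point, which we place at the origin.

Take a closed disc about the origin, of radius $r_0\le1/(2K)$, containing no other singular point. Along integral curves in this disc, $\varrho=|c|^2/2$ satisfies $|\dot\varrho|\le r_0$ and, as in (9), $\ddot\varrho\ge1/2$. Such arcs have length at most $4r_0$.

Suppose $p_j\to0$ and $p_j\cdot\chi(p_j)\le0$. By convexity of $\varrho$, a backward integral curve from $p_j$ moves away from the origin and reaches the boundary of the disc. By the Arzelà–Ascoli theorem, a subsequence of these arcs converges to an arc from the boundary to the origin. The limit is an integral curve until it first reaches the origin, contrary to Definition 1. Hence $p\cdot\chi(p)>0$ for all small $p\ne0$.

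A backward integral curve from such a point $p$ stays in the disc, so it must end at the origin. Along it, $\frac d{dt}\det(c,\dot c)=\kappa_\chi\dot\varrho$ and $\dot\varrho>0$. Therefore $|\det(p,\chi(p))|\le\kappa_0|p|^2/2$, and $\chi(p)-p/|p|\to0$ as $p\to0$.

A robot arriving at the origin has a limiting heading $h^*$, and $\xi/|\xi|\to-h^*$. Thus $e\to\pi$, and Lemma 1 forces $e(0)=\pi$. ∎

### A-4. Proof of Theorem 2

Let $\kappa(y)$ be odd, equal to $\frac12\mu(\min\{y,2y_1-y\})$ on $[0,2y_1]$, and zero for $y\ge2y_1$. It has modulus $\mu$. Choose $y_1$ so small that $|\kappa|\le\kappa_0$ and $Q(y):=\int_0^y\kappa\le1/4$. Set
$$\chi=\mathbf d(\phi(y)),\qquad \phi(y)=-\operatorname{sgn}(y)\arccos(1-Q(y)).$$
Along integral curves, $|y|$ decreases to zero. Off the $x$-axis their curvature is $\phi'\sin\phi=\kappa(y)$. Since $\kappa(0)=0$, they remain $C^2$ if they join the axis. Hence $\chi\in\mathcal F_2(\kappa_0,\mu)$.

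For $y_0\le y_1$, consider the region
$$0<y\le y_0,\qquad 0\le\theta\le\pi/2,\qquad 1-\cos\theta\le2Q(y).$$
We have $Q(y)\le y\mu(y)/2$, and $1-\cos s\ge s^2/3$ on $[0,\pi/2]$. In the region, therefore, $e=\theta+|\phi|\le3\sqrt{y\mu(y)}$, and so $\mu^\sharp(e)\le3\mu(y)=6\kappa(y)$. For small $y_0$, the hypothesis gives $\frac12\kappa\le\kappa_c\le\frac32\kappa$ there.

Start with $\theta=0$ and any $y\in(0,y_0)$. Then $\dot\theta>0$, $\dot y=\sin\theta$, and
$$\frac d{dt}(1-\cos\theta)=\kappa_c\dot y\le\tfrac32\dot Q.$$
The solution thus stays in the region until it reaches $y=y_0$, where $e\ge|\phi(y_0)|$. Its initial error tends to zero with $y(0)$. ∎

## Appendix B: Proofs for Section IV

### B-1. Proof of Theorem 3

Write $k(e)=f(e)/\sin e$. The proof has four steps.

*1) A trapping set for an auxiliary system.* Since $f(0^+)=0$, there is a closed interval in $(0,\min\{\epsilon,1\}/2)$ on which $f>0$ and whose right endpoint has the larger value of $f$. One of its halves has the same properties. Repeated bisection gives intervals $[E-\eta,E+\eta]$, shrinking to a point $E_*$, with $f(E-\eta)<f(E+\eta)$.

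For $Z=(\ell,q,\zeta)$, define $Z'=\Phi(Z)$ by
$$\ell'=1-\frac1q,\qquad q'=\frac{2-q}\ell-\bar k,\qquad \zeta'=\frac{f(E-\zeta)-f(E+\zeta)}{2q\cos\zeta}, \tag{10}$$
where
$$\bar k=\frac{\cos E}{2\cos^2\zeta}\big(k(E-\zeta)+k(E+\zeta)\big).$$
As the intervals shrink, $\bar k\to k_*:=f(E_*)\cot E_*>0$, uniformly for $|\zeta|\le\eta$.

With $k_*$ in place of $\bar k$, the first two equations have the equilibrium $(1/k_*,1)$. Its Jacobian $\left[\begin{smallmatrix}0&1\\-k_*^2&-k_*\end{smallmatrix}\right]$ is Hurwitz. Put $\ell_0=1/(2k_*)$. There is then a quadratic Lyapunov function $V(\ell,q)$ and a closed ellipse $\{V\le V_0\}\subset\{\ell>\ell_0,\ q>1/2\}$ on whose boundary $V'<0$.

Fix an interval so short that $\eta\le E/8$ and that $V'<0$ on this boundary also for (10), for all $|\zeta|\le\eta$. Then $\Phi$ points strictly inward on every face of
$$\mathcal K=\{V\le V_0\}\times[-\eta,\eta].$$
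Below, $R$ is large, and the positive constants $c,C$ do not depend on $R$.

*2) The field.* Put $s_0=\ell_0^2/4$. Fix a smooth nondecreasing function $M$ with $M(s)=s_0/2$ for $s\le0$ and $M(s)=s$ for $s\ge s_0$. Define $w(\rho)\in(0,\pi/2)$ and a horizontal unit field by
$$\cos w=1-R^{-2}M\big(R^2(1-R/\rho)\big),\qquad \chi^\circ=\cos w\,\mathbf e_\varphi-\sin w\,\mathbf e_\rho=\mathbf d(\phi),$$
where $\phi=\varphi+\pi/2+w$. The angle $w$ is constant for $\rho\le R$, and $\sin w\ge c/R$ everywhere. The signed curvature of $\chi^\circ$ is
$$\kappa^\circ=\frac{(\rho\cos w)'}\rho=\frac{\cos w}\rho-\frac{RM'}{\rho^2}.$$
On $R/2\le\rho\le2R$, differentiation gives
$$|\kappa^\circ|\le C/R,\qquad |\nabla\kappa^\circ|+|\nabla w|+|\nabla\chi^\circ|\le C. \tag{11}$$

In the *outer region* $R^2(1-R/\rho)\ge s_0$, we have $\cos w=R/\rho$. There the integral curves of $\chi^\circ$ lie on straight lines tangent to the circle $\rho=R$. With $\ell=\sqrt{\rho^2-R^2}$, this region contains $\{\ell\ge\ell_0\}$ for large $R$.

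Label the integral curves of $\chi^\circ$ by $\lambda=R(\varphi+\Lambda(\rho))$ modulo $2\pi R$, where $\Lambda'=\cot w/\rho$. Then $\chi^\circ\cdot\nabla\lambda=0$, and $|\nabla\lambda|=R/(\rho\sin w)\le CR$ for $\rho\ge R/2$. In the outer region $w'=\cot w/\rho$, so we may normalize $\lambda=R\phi$ there.

Put $\Delta=2\pi R/\lceil R\log^2R\rceil$. Let $\psi(\lambda)$ be a smooth $\Delta$-periodic wave that equals $E$ and $-E$ on alternate *plateaus* of length $\Delta/2-\Delta^2$. On the *transitions* between them, of length $\Delta^2$, use rescaled copies of one smooth monotone step with nonvanishing interior derivative. Then $|\psi'|\le C\Delta^{-2}$, and $|\psi'|\ge c\Delta^{-2}$ wherever $|\psi|\le E/2$.

Fix a smooth cutoff $A$ with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[3/4,\infty)$. Define
$$\chi=\cos\Psi\,\chi^\circ+\sin\Psi\,\mathbf e_z,\qquad \Psi=A(\rho/R)\,\psi(\lambda)+\big(1-A(\rho/R)\big)\arccos(\rho/R),$$
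omitting the last term for $\rho\ge3R/4$.

For $\rho\le R/2$, we have $\chi=(\rho/R)\chi^\circ+\sqrt{1-\rho^2/R^2}\,\mathbf e_z$, and $\rho\chi^\circ$ is linear in $(x,y)$. So $\chi$ is smooth on $\mathbb R^3$, with $|a|\le C/R$ and $|\nabla a|\le C/R^2$ in this cylinder. Along integral curves, $\dot\rho=-\cos\Psi\sin w$. This is bounded above by a negative constant on every compact range of $\rho>0$, which proves statement 1).

Off the axis,
$$a=\kappa^\circ\cos^2\Psi\;\mathbf e_z\times\chi^\circ+\dot\Psi\,(\cos\Psi\,\mathbf e_z-\sin\Psi\,\chi^\circ).$$
Since $\lambda$ is constant along integral curves, $\dot\Psi$ equals $R^{-1}\cos\Psi\sin w$ times a fixed smooth function of $\rho/R$ and $\psi$. That function vanishes for $\rho\ge3R/4$. Hence $a=0$ in the outer region. By (11) and the bound $|\nabla(\psi\circ\lambda)|\le CR\Delta^{-2}$, we obtain, on all of $\mathbb R^3$,
$$|a|\le C/R,\qquad |\nabla a|\le C\Delta^{-2}\le C\log^4R.$$
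The $\gamma$-Hölder constant of $a$ is thus at most $CR^{\gamma-1}\log^{4\gamma}R$, which tends to zero. So $\chi\in\mathcal F_3(\epsilon,\mu)$ for large $R$.

*3) The closed loop in the outer region.* There $a=0$ and $\Psi=\psi$, so (6) gives $\dot h=k(e)P_h\chi$. Write $h=\cos\zeta\,\mathbf d(\theta)+\sin\zeta\,\mathbf e_z$ and $\beta=\phi-\theta$. Put
$$X=\sin\psi\cos\zeta-\cos\psi\sin\zeta\cos\beta.$$
Then
$$\cos\zeta\,\dot\theta=k\cos\psi\sin\beta,\qquad \dot\zeta=kX,\qquad \sin^2e=\cos^2\psi\sin^2\beta+X^2. \tag{12}$$
The horizontal position is $R\,\mathbf d(\phi-\pi/2)-\ell\,\mathbf d(\phi)$. Differentiating it gives
$$\ell\dot\phi=\cos\zeta\sin\beta,\qquad \dot\ell=R\dot\phi-\cos\zeta\cos\beta.$$
Set $q=R\sin\beta/\ell$, so that $\dot\lambda=q\cos\zeta$. With $\lambda$ as the independent variable, the exact equations are
$$\ell'=1-\frac{\cos\beta}q,\qquad q'=\frac{2\cos\beta-q}\ell-\frac{k\cos\beta\cos\psi}{\cos^2\zeta},\qquad \zeta'=\frac{kX}{q\cos\zeta}. \tag{13}$$
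We use the branch $\beta=\arcsin(q\ell/R)$.

*4) Trapping.* Fix a compact neighborhood $\mathcal K'$ of $\mathcal K$ inside $\{\ell>\ell_0,\ q>1/2,\ |\zeta|<E/4\}$. On $\mathcal K'$, (12) and (13) give
$$|\ell'|+|\zeta'|\le C,\qquad |q'|\le\frac C{\sin e},\qquad \sin e\ge c\,(|\psi-\zeta|+R^{-1}).$$

Where $|\psi|\ge E/2$, the derivative $q'$ is bounded. Where $|\psi|\le E/2$, the difference $\psi-\zeta$ is monotone with speed at least $c\Delta^{-2}$. Therefore, across a transition,
$$\int|Z'|\,d\lambda\le C\Delta^2\log R=o(\Delta).$$
A solution starting in $\mathcal K$ thus moves by $O(\Delta)$ during one period, and it stays in $\mathcal K'$.

On the plateau $\psi=\pm E$, we have $\beta\to0$ and $e\to E\mp\zeta$ uniformly as $R\to\infty$. The mean of the two limiting right-hand sides of (13) is (10). By uniform continuity,
$$Z(\lambda+\Delta)-Z(\lambda)=\Delta\big(\Phi(Z(\lambda))+o(1)\big), \tag{14}$$
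uniformly over $\lambda$ and all solutions with $Z(\lambda)\in\mathcal K$.

The set $\mathcal K$ is defined by $V\le V_0$ and $\pm\zeta\le\eta$. Within a fixed distance of a face, (14) decreases the function defining that face. Farther away, a step of size $O(\Delta)$ cannot reach the face. Hence $Z(\lambda+\Delta)\in\mathcal K$ for large $R$, and by induction the solution stays in $\mathcal K'$ for all later $\lambda$. Since $c\le\dot\lambda\le C$, this covers all $t\ge0$.

The configurations with $Z$ in the interior of $\mathcal K$ and $0<\beta<\pi/2$ form a nonempty open set. From them, $\rho>R>1/\epsilon$ and $c/R\le e\le5E/4+C/R<\epsilon$ forever. ∎

### B-2. Proof of Lemma 3

For a $C^1$ curve, define $\mathcal A(c)=\frac12\int|\dot c-\chi(c)|^2dt\ge0$. Since $|\chi|=1$, we have $\mathcal A(c)=\int(\frac12|\dot c|^2+\frac12-\chi(c)\cdot\dot c)\,dt$. Its derivative in the direction $\eta$ is
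$$\int\big(\dot c\cdot\dot\eta+\eta\cdot F(c)\dot c\big)\,dt-\big[\chi(c)\cdot\eta\big], \tag{15}$$
where the bracket denotes the difference of endpoint values. For a smooth field, (15) follows from the expanded expression by integration by parts. It extends to our case by mollification, because $\chi$ and $F$ are continuous.

Integral curves minimize $\mathcal A$, so (15) gives $\ddot c=F(c)\dot c$ along them. Thus $a=F\chi$.

To prove (7), we may assume $d=|x-y|>0$. For $p\in\{x,y\}$, fix an integral curve $c_p$ on $[-L,L]$ with $c_p(0)=p$. Put $\varpi(t)=1-|t|/L$. For $z\in\mathbb R^n$, let $A_p^+(z)$ and $A_p^-(z)$ be the actions of $\tilde c=c_p+\varpi\,(z-p)$ on $[0,L]$ and $[-L,0]$, respectively. Formula (15) and one integration by parts give
$$\nabla A_p^\pm=\pm\big(\chi(z)-\chi(p)\big)+\frac{z-p}L+\int\varpi\Big[a(\tilde c)-a(c_p)+F(\tilde c)\big(\dot{\tilde c}-\chi(\tilde c)\big)\Big]dt.$$
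By the Cauchy–Schwarz inequality, the integral has norm at most $\frac L2\mu(|z-p|)+B\sqrt{LA_p^\pm}$.

Set $W_0=A_y^-+A_y^+$, $W=A_y^-+A_x^+$ and $P=4d/L+L\mu(2d)$. The terms $\chi(z)$ cancel in both gradients. Since $BL\le1$, we have $2B\sqrt{Ls}\le s/d+d/L$ for $s\ge0$. Hence
$$|\nabla W_0|\le P+W_0/d\qquad(|z-y|\le d),$$
$$|\nabla W+\chi(x)-\chi(y)|\le P+W/d\qquad(|z-x|\le d).$$

Write $\mathsf e=\exp(1)$. Since $W_0(y)=0$, Grönwall's inequality on the segment from $y$ to $x$ gives
$$W(x)=A_y^-(x)\le W_0(x)\le(\mathsf e-1)Pd.$$
Suppose $m=|\chi(x)-\chi(y)|>0$. Move from $x$ a distance $d$ in the direction of $\chi(x)-\chi(y)$. On this segment $W'\le P-m+W/d$, so at its end
$$0\le W\le\mathsf e\,W(x)+(\mathsf e-1)(P-m)d.$$
Therefore $m\le(\mathsf e+1)P\le4P$, which is (7). ∎

### B-3. Proof of Theorem 4

Choose $b\in(0,1]$ with $|a|\le(1-b)K$; the value $b=1-\kappa_0/K$ always works. Put
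$$N=\frac6{bK},\qquad M=\frac{2560}b,\qquad \varepsilon=\frac{b^2}{1920M}.$$
Choose $E_0\le\pi/2$ and $\delta_0\le\sin E_0$ with
$$\max\{BE_0,\ \mu^\sharp(E_0),\ G(\delta_0)\}\le\varepsilon K. \tag{16}$$

We verify (H). Let $e(0)=E\in(0,E_0]$, $g=KS(E)$ and $\tau=NE/S(E)=6E/(bg)$. By (8), $BE\le\varepsilon g$ and $\mu^\sharp(E)\le\varepsilon g$. It follows that $BM\tau\le1$ and $4E\tau\le E^2/\mu^\sharp(E)$. By (2), $\mu(4E\tau)\le\varepsilon g$.

Let $c$ be an integral curve from $\xi(0)$, and put $\vartheta=\angle(h,\dot c)$, so that $\vartheta(0)=E$. Work on the largest initial subinterval of $[0,\tau]$ on which $E/3\le\vartheta\le4E/3$. There $|\xi-c|\le2E\tau$, and Lemma 3 with $L=M\tau$ gives
$$|\chi(\xi)-\dot c|\le\frac{32E}M+4M\tau\varepsilon g=\frac{bE}{40}. \tag{17}$$
Thus $|e-\vartheta|\le E/12$. Both angles lie in $[E/4,17E/12]$, so their sines are at least $E/5$. In particular, $\sigma\ge S(E)/5$.

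Put $\tilde\nu=P_h\dot c/\sin\vartheta$. By (17), $|P_h\chi-P_h\dot c|\le\frac b8|P_h\dot c|$, and so $\nu\cdot\tilde\nu\ge1-b/8$.

Since $a(c)\perp\dot c$ and $|a|\le B$, we have
$$\sin\vartheta\;a(c)\cdot\tilde\nu=-\cos\vartheta\;a(c)\cdot h,\qquad |a(c)\cdot h|\le B\sin\vartheta.$$
Differentiating $\cos\vartheta=h\cdot\dot c$ therefore gives
$$\begin{aligned}
-\dot\vartheta&\ge(u-a(c))\cdot\tilde\nu-B(1-\cos\vartheta)\\
&\ge\sigma\,(K\nu-a(\xi))\cdot\tilde\nu-|a(\xi)-a(c)|-2BE\\
&\ge\Big(\frac{7b}{40}-3\varepsilon\Big)g\ \ge\ \frac{bg}6=\frac E\tau.
\end{aligned}$$
So $\vartheta$ decreases to $E/3$ within distance $2\tau/3$. Until then $e\le13E/12$, and at that point $e<E/2$. This proves (H), and Lemma 1 gives statement 1).

For statement 2), suppose $K\ge10^8B$. Since $|a|\le B$, we may take $b=1/2$. We may also replace $\mu$ by $\min\{\mu,2B\}$, whose critical gain is at most $\min\{\mu^\sharp,2B\}$. For this $b$ we have $2B\le\varepsilon K$, so (16) allows $E_0=\pi/2$. For small $\delta_0$,
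$$T_0=\frac{24}K\Big(\frac\pi2+G(\delta)I\Big)\le\frac{40}K.$$
If $e(0)\ne\pi$, the second part of Lemma 1 gives $e(T_0)<\pi/2$. The first part then gives $e(t)=0$ for $t\ge2T_0$. ∎
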